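\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\A}{\Rightarrow}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\map}[1]{\langle #1\rangle}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\ms}{\mathsf}
\newcommand{\ep}{\varepsilon}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\D}{\ms{D}}
\newcommand{\HA}{\ms{HA}}
\newcommand{\PA}{\ms{PA}}
\newcommand{\ACA}{\ms{ACA}_0}
\newcommand{\PCA}{\Pi^1_1\text{-}\ms{CA}_0}
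\newcommand{\DBI}{\Delta^1_2\text{-}\ms{CA}+\ms{BI}}
\newcommand{\MI}{\Sigma^1_1\text{-}\ms{MI}}
\newcommand{\Tz}{\ms{T}_0^i}

\title{The Computability Ordering and $\Sigma^0_2$-Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order recursive computability ordering is obtained from the least fixpoint of the computability closure. We study when it is well-founded and how strong it is, on finite simply typed signatures with declared accessible arguments. The positivity condition originally proposed does not ensure well-foundedness. It is sufficient that every cycle of dependencies between base types have an even number of negative edges, and this is necessary in the presence of projection symbols. On such signatures, once the closure is given the iteration rule for positive types, the finite rewrite systems that the ordering orients compute exactly the provably recursive functions of $\ACA+\Sigma^0_2$-determinacy. The supremum of the heights of the ordering is the proof-theoretic ordinal of that theory. Without the iteration rule the same upper bounds hold, and the closure already proves the termination of a finite system whose termination is unprovable in $\DBI$.
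\end{abstract}

\noindent\textbf{Keywords:} termination, ordering, lambda-calculus, rewriting, determinacy.

\section{Introduction}

We want to know how much the computability closure can prove about the termination of $\beta$-reduction together with rewrite rules. Terms are simply typed and matching is syntactic throughout.

The closure of a left-hand side $f\vec t$ collects terms that are computable, in the sense of Tait, as soon as $\vec t$ are \cite{bjo02}. The same method underlies the higher-order recursive path ordering HORPO \cite{jr99} and its successor, the computability path ordering \cite{bjr15}. Blanqui \cite{b06,b07} observed that the closure is a monotone function of the set of rules, and studied its least fixpoint. On first-order terms one obtains the recursive path ordering \cite{d82}. On $\lambda$-terms one obtains the higher-order recursive computability ordering, HORCO, whose transitive closure contains monomorphic HORPO.

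In the first-order case, the power of this fixpoint is well understood. The multiset path ordering corresponds to the primitive recursive functions \cite{h92}, the lexicographic one to the multiply recursive functions \cite{w95}, and their order types are known \cite{do88}. We ask for the analogous results for HORCO.

The answer depends on a particular feature of \cite{b06}. An argument of a symbol of target type $B$ is declared accessible there as soon as $B$ has no negative occurrence in its type. Nothing is asked of the other base types. Elsewhere \cite{bjo02,bjr15}, an ordering on base types keeps all negative dependencies out of cycles. We will see that the condition of \cite{b06} is too liberal: with three symbols, a term rewrites to itself. But the usual condition is more restrictive than necessary, and the signatures that lie between the two are very expressive.

We work with finite signatures in which the accessible arguments are declared, and call a signature \emph{balanced} if every cycle of dependencies between its base types has an even number of negative edges. We prove that HORCO is well-founded on balanced signatures, and on no other signature that has projection symbols. This remains true when we add to the closure one rule, (map), that provides iterators for the non-strictly positive types which \cite{b06} admits.

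Our main result (Theorem~\ref{thm-main}) is that, with this rule and on balanced signatures, the ordering has exactly the strength of the theory $\D=\ACA+\Sigma^0_2$-determinacy. The finite systems that it orients compute the provably recursive functions of $\D$ and no others, and the supremum of its heights is the proof-theoretic ordinal of $\D$. Without (map) we do not obtain an exact characterization. We show, however, that the original rules already accept, on a balanced signature, a finite system whose termination is unprovable in $\Delta^1_2$-comprehension with bar induction (Theorem~\ref{thm-strict}). By contrast, signatures satisfying the usual condition stay within $\PCA$.

Determinacy enters as follows. Each base type has to be interpreted by a least fixpoint \emph{relative to the interpretations of all the others}. This is a stable model in the sense of logic programming \cite{gl88}, where the absence of odd cycles is a known condition for existence \cite{k89,du92,f94}. We show that the existence of such interpretations is equivalent to $\Sigma^0_2$-determinacy (Theorem~\ref{thm-rev}). This uses a theorem of Tanaka \cite{t91} and an idea of Sato \cite{s15}. Upper bounds then come from formalizing the well-foundedness proof, as Buchholz did for first-order path orderings \cite{bu95}, and lower bounds from realizability.

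The closest earlier work is that of Curzi and Das \cite{cd23}. They show that a calculus with arbitrarily nested positive fixpoint types represents the provably recursive functions of $\Pi^1_2$-$\ms{CA}_0$. Our negative translation and realizability argument follow the same route as theirs and Tupailo's \cite{tu04}. Their iterators traverse nested types, whereas a recursive call in the closure descends in one base type at a time. We know of no earlier term calculus or termination ordering that has exactly the strength of $\D$.

\section{The computability ordering}

We use curried simply typed $\lambda$-terms modulo renaming of bound variables. Every type has the form $\vec U\A B$ with $B$ a base type. An occurrence of a base type has sign $+$ or $-$ according to whether it lies to the left of an even or an odd number of arrows. We write $\subseteq^+$ for $\subseteq$ and $\subseteq^-$ for $\supseteq$.

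A \emph{rule} is a pair $l\to r$ of terms of the same type with $l=f\vec t$ and $\FV(r)\subseteq\FV(l)$. For a set $R$ of rules, $\to_{\beta R}$ is the union of $\beta$-reduction and of the closure of $R$ by substitution and context.

\begin{definition}[Signature]
A \emph{signature} $\Sigma$ consists of finitely many base types, finitely many typed symbols, and a quasi-ordering $\ge_{\mathcal F}$ on the symbols. Each symbol $f:T_1\A\dots\A T_n\A B$ comes with:
\begin{itemize}
\item a status $\stat_f$, multiset or lexicographic (in either direction), shared by equivalent symbols;
\item an arity $\ar(f)\le n$;
\item a set $\Acc(f)$ of \emph{accessible} indices, such that $B$ has no negative occurrence in $T_i$ when $i\in\Acc(f)$.
\end{itemize}
\end{definition}

In \cite{b06}, $\Acc(f)$ is always as large as possible. The arity makes explicit which arguments are compared in a recursive call. Some such convention is needed: comparing the multisets $\{x,y\}$ and $\{x\}$ would put $fxy$ in its own closure.

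To state the iteration rule, we need the usual functorial action of a type. Let $k[\cdot]=f\,[\cdot]\,\vec u$ be a context of type $V$ whose hole has base type $B$. If all occurrences of $B$ in $T$ have sign $\delta$, define $\map a^\delta_T$ by the first clause that applies:
\[
\map a^\delta_T=a\ \text{ if $B$ is not in $T$},\qquad
\map a^+_B=k[a],\qquad
\map a^\delta_{U\A U'}=\lambda x\,\map{a\,\map x^{-\delta}_U}^\delta_{U'},
\]
with $x$ fresh. Thus $\map\cdot^+_T$ sends terms of type $T$ to terms of type $T[V/B]$, and $\map\cdot^-_T$ goes the other way.

\begin{figure}[ht]
\caption{Computability closure of $l=f\vec t$, where $|\vec t|\ge\ar(f)$\label{fig-cc}}
\medskip\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{tabular}{@{}lp{0.8\textwidth}@{}}
(arg) & $l\vdash t_i$.\\[1mm]
(decomp) & If $l\vdash g\vec u$, $g\vec u$ has base type and $i\in\Acc(g)$, then $l\vdash u_i$.\\[1mm]
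(prec) & If $f>_{\mathcal F}g$, then $l\vdash g$.\\[1mm]
(call) & If $f\simeq_{\mathcal F}g$, $|\vec u|=\ar(g)$, $l\vdash\vec u$ and $(t_1,\dots,t_{\ar(f)})\ ({\to^+_{\beta R}}\cup{\rhd})_{\stat_f}\ \vec u$, then $l\vdash g\vec u$.\\[1mm]
(red) & If $l\vdash u$ and $u\to^+_{\beta R}v$, then $l\vdash v$.\\[1mm]
(app) & If $l\vdash u$ and $l\vdash v$, then $l\vdash uv$.\\[1mm]
(var) & If $x\notin\FV(l)$, then $l\vdash x$.\\[1mm]
(lam) & If $l\vdash u$ and $x\notin\FV(l)$, then $l\vdash\lambda x\,u$.\\[3mm]
($\rhd$base) & If $i\in\Acc(g)$, $l\vdash\vec b$, and $g\vec a$ and $a_i\vec b$ have the same base type, then $g\vec a\rhd a_i\vec b$.\\[1mm]
($\rhd$lam) & If $a\rhd bx$ and $x\notin\FV(b)\cup\FV(l)$, then $\lambda x\,a\rhd b$.\\[1mm]
($\rhd$red) & If $a\rhd b\to^+_{\beta R}c$, then $a\rhd c$.\\[1mm]
($\rhd$trans) & If $a\rhd b\rhd c$, then $a\rhd c$.\\[3mm]
(map) & Let $\ar(f)\ge1$ and let $\stat_f$ be left-to-right lexicographic. If $t_1=g\vec a$ has base type $B$, $i\in\Acc(g)$, $a_i:T$ and $l\vdash\vec u$, then $l\vdash\map{a_i}^+_T$, where $k[\cdot]=f\,[\cdot]\,\vec u$.
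\end{tabular}
\end{minipage}}
\end{figure}

\begin{definition}[Computability ordering]
Given $R$ and $l$, the judgements $l\vdash u$ and $a\rhd b$ on well-typed terms are defined by the rules of Figure~\ref{fig-cc}. Let $\CR(R)$ be the set of rules $l\to r$ such that $l\vdash r$, and let $W$ be the least fixpoint of $\CR$. The ordering $>_\Sigma$ is the transitive closure of $\to_{\beta W}$. Omitting (map), we obtain in the same way $\CR^0$ and ${>^0_\Sigma}\subseteq{>_\Sigma}$.
\end{definition}

All the rules except (map) are those of \cite{b06}, so $>^0_\Sigma$ is the transitive closure of the union of HORCO and $\beta$-reduction. The rules are finitary. Hence $W=\bigcup_n\CR^n(\emptyset)$, and both orderings are recursively enumerable.

If $T=\vec U\A B$ and $B$ is not in $\vec U$, then $\map a^+_T=\lambda\vec x\,f(a\vec x)\vec u$. This is the familiar recursive call of a strictly positive type, obtained from (call) and ($\rhd$base). The rule (map) supplies the corresponding call for the other positive types. Recursion on such types goes back to Mendler \cite{m91}; see also \cite{b03}.

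\begin{example}[A loop]\label{ex-loop}
Let $\ms c:(\ms B\A\ms A)\A\ms A$, $\ms d:\ms A\A\ms B$ and $\ms g:\ms B\A\ms A$. The arguments of $\ms c$ and $\ms d$ are accessible according to \cite{b06}. By (arg), (decomp) twice and (app), the rule
\[ \ms g\,(\ms d\,(\ms c\,F))\to F\,(\ms d\,(\ms c\,F)) \]
is in $\CR^0(\emptyset)$. With $F=\ms g$, it rewrites a term to itself. So the well-foundedness theorem of \cite{b06} needs a further hypothesis. The gap is in the proof that the operator on interpretations is monotone: all base types vary at once, while only one of them is known to occur positively.
\end{example}

\begin{definition}[Balance]
A \emph{signed graph} is a directed graph whose edges $v\xrightarrow{\delta}w$ carry a sign; two vertices may be joined by edges of both signs. The sign of a walk is the product of the signs of its edges. The graph is \emph{balanced} if every closed walk is positive.

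The graph of $\Sigma$ has an edge $B\xrightarrow{\delta}C$ whenever $C$ occurs with sign $\delta$ in $T_i$, for some $g:\vec T\A B$ and $i\in\Acc(g)$. We say that $\Sigma$ is balanced if its graph is.
\end{definition}

\begin{example}[Trees that branch over each other]
Take $\ms{sup}_{\ms A}:(\ms B\A\ms A)\A\ms A$ and $\ms{sup}_{\ms B}:(\ms A\A\ms B)\A\ms B$, with accessible arguments. Each type depends negatively on the other, which the usual condition forbids. The signature is balanced, and stays so when we add iterators without accessible arguments. The rule $\ms{it}\,(\ms{sup}_{\ms A}F)\,s\to s\,(\lambda x\,\ms{it}\,(Fx)\,s)$ and its analogue for $\ms B$ are in $\CR^0(\emptyset)$.
\end{example}

We say that $\Sigma$ \emph{has projections} if, for all $g:\vec T\A B$ and $i\in\Acc(g)$, it has a symbol of type $B\A T_i$ and arity $1$. Such symbols can always be added without changing the graph. The next lemma adapts Mendler's argument against negative recursive types \cite{m91}.

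\begin{lemma}\label{lem-odd}
If $\Sigma$ has projections and is not balanced, then $>^0_\Sigma$ is not well-founded.
\end{lemma}

\begin{proof}
Write $t\leadsto u$ if $t\ge^0_\Sigma C[u]$ for some context $C$. This relation is transitive. Fix a base type $O$ and let $\neg T=T\A O$. We write:
\begin{itemize}
\item $T\sqsupseteq^+S$ if there are terms $p:S\A T$ and $q:\neg S\A\neg T$ such that $q\,k\,(p\,s)\leadsto k\,s$ for all $k:\neg S$ and $s:S$;
\item $T\sqsupseteq^-S$ if there are terms $p:\neg S\A T$ and $q:S\A\neg T$ such that $q\,s\,(p\,k)\leadsto k\,s$ for all such $k$ and $s$.
\end{itemize}
The relation $\sqsupseteq^+$ is reflexive. By composing witnesses, $T\sqsupseteq^\delta S\sqsupseteq^\ep S'$ implies $T\sqsupseteq^{\delta\ep}S'$. For instance, when both signs are negative, $q\,(p'k)\,(p\,(q's))\leadsto q's\,(p'k)\leadsto k\,s$. We also have the following witnesses, where $y,\vec y,\vec y\,',z,z'$ are free variables:
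\[
\begin{array}{lll}
(U\A V)\sqsupseteq^+V: & p=\lambda s\lambda x\,s, & q=\lambda k\lambda t\,k(ty);\\
(U\A V)\sqsupseteq^-U: & p=\lambda k\lambda x\,z(kx), & q=\lambda s\lambda t\,z'(ts);\\
B\sqsupseteq^+T_i: & p=\lambda s\,g\,\vec y\,s\,\vec y\,', & q=\lambda k\lambda t\,k(\pi t).
\end{array}
\]
In the last line $i\in\Acc(g)$, $\pi$ is the projection symbol, and we use the rule $\pi(g\vec x)\to x_i$ of $\CR^0(\emptyset)$.

So each edge $B\xrightarrow{\delta}C$ gives $B\sqsupseteq^\delta C$, and a negative closed walk gives $B\sqsupseteq^-B$, say with witnesses $p,q$. For $w=\lambda x\,qxx$ we get $w(pw)\to_\beta q(pw)(pw)\leadsto w(pw)$, hence an infinite descending sequence.
\end{proof}

\section{Preliminaries on stable solutions}

We refer to \cite{sim09} for subsystems of second-order arithmetic. The theory $\D$ is $\ACA$ with the determinacy of games on $\bN$ whose payoff is $\Sigma^0_2$, parameters being allowed. Its axioms are true.

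The scheme $\MI$ says the following. Let $\Gamma$ be a monotone operator on sets of numbers such that $n\in\Gamma(X)$ is $\Sigma^1_1$, with parameters. Then there is a set $Z$ with a prewellordering such that
\[ Z_{\le k}=\Gamma(Z_{<k})\ \text{ for all } k\in Z,\qquad \Gamma(Z)\subseteq Z, \]
where $Z_{\le k}$ and $Z_{<k}$ are the initial segments determined by $k$. Such a $Z$ is contained in every $\Gamma$-closed set and is the least fixpoint of $\Gamma$. Constant operators show that $\MI$ implies $\Pi^1_1$-comprehension, hence arithmetical transfinite recursion.

\begin{theorem}[Tanaka \cite{t91}]\label{thm-tanaka}
Over $\ACA$, $\Sigma^0_2$-determinacy is equivalent to $\MI$.
\end{theorem}

\subsection{Existence}

\begin{definition}[Stable solution]
Consider a finite balanced graph with a countable set $A_v$ for each vertex $v$. Let $J$ range over the families of sets $J(v)\subseteq A_v$. A family of operators $F_v(J)\subseteq A_v$ is \emph{governed} by the graph if $F_v(J)\subseteq F_v(J')$ whenever $J(w)\subseteq^\delta J'(w)$ for all edges $v\xrightarrow{\delta}w$.

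There is no negative loop, so $X\mapsto F_v(J[v:=X])$ is then monotone. Let $\mu_v(J)$ be its least fixpoint. We call $J$ \emph{stable} if $J(v)=\mu_v(J)$ for all $v$.
\end{definition}

\begin{lemma}\label{lem-stable}
Operators governed by a finite balanced graph have a stable solution. For any given graph and arithmetical operators, this is provable in $\D$.
\end{lemma}

\begin{proof}
We treat the strongly connected components one at a time, each after all those reachable from it. Let $K$ be the current one. Fix $v_0\in K$ and let $\chi(v)$ be the sign of a walk from $v_0$ to $v\in K$. It does not depend on the walk, since appending a fixed walk back to $v_0$ always gives the sign $+$. Hence $\chi(w)=\delta\chi(v)$ for each edge $v\xrightarrow{\delta}w$ inside $K$.

For a family $Z=(Z_v)_{v\in K}$ with $Z_v\subseteq A_v$, define $J_Z$ and $\Gamma(Z)$ on $K$ by
\[
\begin{array}{lll}
J_Z(v)=Z_v, & \Gamma(Z)_v=F_v(J_Z) & \text{if }\chi(v)=+,\\
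J_Z(v)=A_v\setminus Z_v,\quad & \Gamma(Z)_v=A_v\setminus\mu_v(J_Z)\quad & \text{if }\chi(v)=-.
\end{array}
\]
On the components already treated, $J_Z$ takes the values already chosen. Its other values are irrelevant.

If $Z\subseteq Z'$, then $F_v(J_Z)\subseteq^{\chi(v)}F_v(J_{Z'})$. This stays true if the value at $v$ is replaced by the same set on both sides. So $\mu_v(J_Z)\subseteq^{\chi(v)}\mu_v(J_{Z'})$ too, and $\Gamma$ is monotone. Let $Z$ be its least fixpoint.

If $\chi(v)=-$, the fixpoint equation says that $J_Z(v)=\mu_v(J_Z)$. If $\chi(v)=+$, it gives $\mu_v(J_Z)\subseteq Z_v$. Let $Z'$ be $Z$ with $Z_v$ replaced by $\mu_v(J_Z)$. Then $\Gamma(Z')\subseteq\Gamma(Z)=Z$ and $\Gamma(Z')_v=Z'_v$. So $Z'$ is $\Gamma$-closed, $Z\subseteq Z'$, and again $J_Z(v)=\mu_v(J_Z)$.

For arithmetical operators, $\mu_v(J)$ exists by $\Pi^1_1$-comprehension, and
\[ x\notin\mu_v(J)\iff\exists X\,\bigl(F_v(J[v:=X])\subseteq X\wedge x\notin X\bigr). \]
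Thus $\Gamma$ is $\Sigma^1_1$, and we need one instance of $\MI$ for each component.
\end{proof}

\subsection{Reversal}

A stable solution need not be the least fixpoint constructed above. Nevertheless, arbitrary stable solutions are enough to recover $\MI$. We solve the stage comparison equations \cite{mo74} and keep the well-founded part of the solution. This is Sato's way of obtaining least fixpoints of elementary operators from arbitrary ones in class theory \cite{s15}.

\begin{theorem}\label{thm-rev}
The following are equivalent over $\ACA$, with parameters allowed.
\begin{enumerate}
\item $\Sigma^0_2$-determinacy.
\item The scheme stating that arithmetical operators governed by a finite balanced graph have a stable solution.
\item The scheme stating, for arithmetical $\varphi(x,X,Y)$ with $X$ positive and $Y$ negative, that there are sets $P^+,P^-$ such that each $P^\ep$ is the least $X$ satisfying $\forall x\,(\varphi(x,X,P^{-\ep})\to x\in X)$.
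\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem-stable} shows that (1) implies (2). Statement (3) is the case of (2) with two vertices, positive loops and a negative edge in each direction. We assume (3) and prove $\MI$.

Given a sequence of trees, consider the least set containing a node of one of them as soon as it contains all its children. It exists by (3). It consists of the nodes that lie on no infinite path: from a node outside it one can always move to a child outside it, and the complement of a path is closed. This gives $\Pi^1_1$-comprehension.

Let now $\Gamma$ be monotone and $\Sigma^1_1$. By the Kleene normal form theorem, there is an arithmetical $\theta$, not mentioning $Y$, such that $n\in\Gamma(Y)$ iff $\exists h\forall j\,\theta(n,Y[j],h[j])$, where $[j]$ denotes the initial segment of length $j$. Let $\mathcal T(n,X)$ be the tree of pairs $(y,h)$ of finite sequences of equal length such that $y$ is binary, all initial segments of $(y,h)$ satisfy $\theta$, and $y_j=1$ implies $j\in X$. Membership in this tree is arithmetical and positive in $X$. The tree has an infinite path iff $n\in\Gamma(Y)$ for some $Y\subseteq X$, that is, iff $n\in\Gamma(X)$.

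Apply (3) to the formula $\varphi((m,k,\sigma),X,Y)$ which says:
\begin{center}
$(m,k,\tau)\in X$ for each child $\tau$ of $\sigma$ in $\mathcal T(k,\{j\mid(j,m,\emptyset)\in Y\})$.
\end{center}
Put $L^\ep_k=\{m\mid(m,k,\emptyset)\in P^\ep\}$. Then $m\in L^\ep_k$ iff $\mathcal T(k,L^{-\ep}_m)$ has no infinite path. Hence
\begin{equation}\label{eq-stage}
m\in L^\ep_k\iff k\notin\Gamma(L^{-\ep}_m).
\end{equation}

Write $m\prec k$ if $m\in L^+_k\cup L^-_k$. Let $Z$ be the well-founded part of $\prec$, prewellordered by $\prec$-rank. The set exists by $\Pi^1_1$-comprehension, and the prewellordering by arithmetical transfinite recursion. We claim that, for $k\in Z$,
\begin{equation}\label{eq-claim}
L^+_k=L^-_k=Z_{<k}\qquad\text{and}\qquad\Gamma(Z_{<k})=Z_{\le k}.
\end{equation}
First, if \eqref{eq-claim} holds for all elements of an initial segment $S$ of $Z$, then:
\begin{itemize}
\item[(i)] $S\subseteq L^\ep_m$ for all $m\notin S$ and both $\ep$. Indeed, for $j\in S$ we have $m\notin Z_{\le j}=\Gamma(L^{-\ep}_j)$, so $j\in L^\ep_m$ by \eqref{eq-stage}.
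\item[(ii)] If $n\in\Gamma(S)$, all $\prec$-predecessors of $n$ are in $S$. Indeed, for $m\notin S$, (i) gives $n\in\Gamma(L^{-\ep}_m)$, so $m\notin L^\ep_n$ by \eqref{eq-stage}.
\end{itemize}

We prove \eqref{eq-claim} by induction on the rank, which $\Pi^1_1$-comprehension permits. Let $S=Z_{<k}$ and let $k'$ have the same rank as $k$. Then $L^\ep_{k'}\subseteq S$ by definition of the rank, and equality holds by (i). As $k'\notin L^\ep_{k'}$, \eqref{eq-stage} gives $k'\in\Gamma(S)$. Each $j\in S$ belongs to $\Gamma(Z_{<j})\subseteq\Gamma(S)$. So $Z_{\le k}\subseteq\Gamma(S)$, and the converse follows from (ii).

Finally, (ii) with $S=Z$ gives $\Gamma(Z)\subseteq Z$. This proves $\MI$, and Theorem~\ref{thm-tanaka} gives (1).
\end{proof}

\section{Well-foundedness}

In this section $\Sigma$ is balanced and $\to$ stands for $\to_{\beta W}$. Reducts and strong normalization refer to this relation.

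\subsection{Interpretation of types}

Let $J$ assign to each base type a set of terms of that type. Put $\I B_J=J(B)$ and $\I{U\A V}_J=\{t:U\A V\mid\forall u\in\I U_J,\ tu\in\I V_J\}$. By induction on $T$, we have $\I T_J\subseteq\I T_{J'}$ provided that $J(C)\subseteq^\delta J'(C)$ whenever $C$ occurs in $T$ with sign $\delta$.

Let $F_B(J)$ be the set of terms $t:B$ such that:
\begin{itemize}
\item all one-step reducts of $t$ are in $J(B)$;
\item if $t=g\vec a$ with $g:\vec T\A B$, then $a_i\in\I{T_i}_J$ for all $i\in\Acc(g)$.
\end{itemize}
These operators are governed by the graph of $\Sigma$ with positive loops added, which is balanced. Fix a stable solution $I$. A term of type $T$ is \emph{computable} if it belongs to $\I T_I$.

The least fixpoint $I(B)=\mu_B(I)$ is generated in stages. For $t\in I(B)$, let $\rk(t)$ be the stage at which $t$ appears, and let $Y_t=\{u\in I(B)\mid\rk(u)<\rk(t)\}$. Then
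\begin{equation}\label{eq-rank}
t\in F_B(I[B:=Y_t]).
\end{equation}
For computable terms $t,u$ of the same type $\vec U\A B$, let $t\succ u$ if $\rk(t\vec w)>\rk(u\vec w)$ for all computable $\vec w:\vec U$.

\subsection{Computability properties}

\begin{lemma}\label{lem-comp}
\begin{enumerate}
\item If $t$ is computable and $t\to^+u$, then $u$ is computable and $t\succ u$.
\item Computable terms are strongly normalizing. If $\vec u$ are strongly normalizing, then $x\vec u$ is computable.
\item If $v$ is strongly normalizing and $u\{x\mapsto v\}\vec w$ is computable, then $(\lambda x\,u)v\vec w$ is computable.
\item The relation $\succ$ is transitive and well-founded.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At base types this follows from \eqref{eq-rank}. At other types, apply both terms to computable arguments.

(2) We use induction on the type. At a base type, the rank decreases along reductions, and $x\vec u\in F_B(I)=I(B)$ by induction on the reductions of $\vec u$. At an arrow type, variables of the domain are computable by induction hypothesis, so a computable $t$ is a subterm of a strongly normalizing term $ty$. Moreover, for computable $v$, the induction hypothesis shows that $v$ is strongly normalizing and then that $x\vec uv$ is computable.

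(3) By adding computable arguments, we may assume that the type is a base type $B$. The terms $u,v,\vec w$ are strongly normalizing, and we use induction on their reductions. The head reduct is computable by assumption. The other reducts are computable by (1) and the induction hypothesis. So the term is in $F_B(I)$.

(4) Transitivity is clear. For well-foundedness, take variables for $\vec w$.
\end{proof}

\begin{lemma}\label{lem-map}
Let $Y\subseteq I(B)$ and $J=I[B:=Y]$. Assume that $k[y]$ is computable for all $y\in Y$.
\begin{enumerate}
\item If $B$ occurs only positively in $T$ and $a\in\I T_J$, then $\map a^+_T$ is computable.
\item If $B$ occurs only negatively in $T$ and $a:T[V/B]$ is computable, then $\map a^-_T\in\I T_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $T$. If $B$ is not in $T$, then $\I T_J=\I T_I$. The case $T=B$ is the assumption. Otherwise $T=U\A U'$.

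For (1), let $v$ be computable. By induction hypothesis $\map v^-_U\in\I U_J$, and then $\map{a\map v^-_U}^+_{U'}$ is computable. By Lemma~\ref{lem-comp}(3), so is $\map a^+_T\,v$.

For (2), write $U'=\vec U'\A C$, where $C\ne B$ since $B$ has no positive occurrence. Let $v\in\I U_J$ and $\vec w\in\I{\vec U'}_J$. By induction hypothesis, $\map{a\map v^+_U}^-_{U'}\,\vec w\in J(C)=I(C)$. As $B$ occurs only positively in $U$, we have $v\in\I U_I$, so $v$ is strongly normalizing. Lemma~\ref{lem-comp}(3) gives $\map a^-_T\,v\vec w\in I(C)=J(C)$.
\end{proof}

\subsection{Correctness of the closure}

With this interpretation, the induction of \cite{b06} can be carried out.

\begin{lemma}\label{lem-symb}
Every symbol is computable.
\end{lemma}

\begin{proof}
We prove that $f\vec v$ is computable for all computable $\vec v$ of length $\ar(f)$. We use induction (H) on $(f,\vec v)$, ordered first by the precedence and then by $\succ_{\stat_f}$. Let $\vec w$ be computable terms such that $f\vec v\vec w$ has base type $B$. We show $f\vec v\vec w\in F_B(I)$ by a second induction on the reductions of $\vec w$.

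All the arguments are computable, so only the reducts need attention. A step inside $\vec v$ is covered by (H), and a step inside $\vec w$ by the second induction. There remains the case $f\vec v\vec w=(l\sigma)\vec w'\to(r\sigma)\vec w'$, where $l=f\vec t$ and $l\to r$ is in $W=\CR(W)$. It suffices to show that $r\sigma$ is computable.

Call a substitution $\theta$ \emph{admissible} if it agrees with $\sigma$ on $\FV(l)$ and sends all other variables to computable terms. The restriction of $\sigma$ to $\FV(l)$ is admissible. By simultaneous induction on derivations, we prove that for all admissible $\theta$:
\begin{itemize}
\item[(a)] if $l\vdash u$, then $u\theta$ is computable;
\item[(b)] if $a\rhd b$ and $a\theta$ is computable, then $b\theta$ is computable and $a\theta\succ b\theta$.
\end{itemize}
The rules (arg), (var), (app) and ($\rhd$trans) are immediate. The rule (decomp) follows from $I(C)=F_C(I)$, and (prec) from (H). The rules (red) and ($\rhd$red) follow from Lemma~\ref{lem-comp}(1). Five cases remain.

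\begin{description}
\item[(lam)] For computable $v$, the substitution $\theta'=\theta[x:=v]$ is admissible, so $u\theta'$ is computable. By Lemma~\ref{lem-comp}(3), so is $((\lambda x\,u)\theta)v$.

\item[(call)] By (a), $\vec u\theta$ are computable. By (b) and Lemma~\ref{lem-comp}(1), $\vec v\succ_{\stat_f}\vec u\theta$. So (H) applies to $(g,\vec u\theta)$.

\item[($\rhd$base)] Let $t=(g\vec a)\theta$ have type $C$, let $a_i:\vec U\A C$, and put $J=I[C:=Y_t]$. By \eqref{eq-rank}, $a_i\theta\in\I{\vec U\A C}_J$. As $C$ occurs only negatively in $\vec U$, (a) gives $\vec b\theta\in\I{\vec U}_I\subseteq\I{\vec U}_J$. Hence $(a_i\vec b)\theta\in Y_t$.

\item[($\rhd$lam)] Let $v$ be computable and $\theta'=\theta[x:=v]$. The term $a\theta'$ is a reduct of the computable term $((\lambda x\,a)\theta)v$. By induction hypothesis, $(b\theta)v=(bx)\theta'$ is computable and $((\lambda x\,a)\theta)v\succ a\theta'\succ(b\theta)v$. This holds for all $v$, as required.

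\item[(map)] Here $v_1=(g\vec a)\theta$ has a base type $C$. Put $Y=Y_{v_1}$. By \eqref{eq-rank}, $a_i\theta\in\I T_{I[C:=Y]}$. For $y\in Y$ we have $v_1\succ y$. The status is left-to-right lexicographic, so $fy$ is computable by (H), and $fy(\vec u\theta)$ is computable by (a). We conclude with Lemma~\ref{lem-map}(1).\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{thm-wf}
For each balanced signature $\Sigma$, the ordering $>_\Sigma$ is well-founded, and $\D$ proves this. For a signature with projections, balance is equivalent to the well-foundedness of $>_\Sigma$, and also to that of $>^0_\Sigma$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem-comp} and~\ref{lem-symb} and induction on $t$, the term $t\theta$ is computable whenever all the values of $\theta$ are. Taking the identity for $\theta$, every term is strongly normalizing. The equivalences follow with Lemma~\ref{lem-odd}.

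Let us check that the argument is available in $\D$ when $\Sigma$ is fixed. The relation $\to$ is recursively enumerable and each $F_B$ mentions finitely many types, so the operators are arithmetical. Lemma~\ref{lem-stable} provides $I$, and $\MI$ provides the prewellorderings by rank. The set $\{(T,t)\mid t\in\I T_I\}$ is obtained by arithmetical recursion on $T$. All the statements proved by induction above are arithmetical in these sets. Finally, $\ACA$ proves that the multiset extension, and the lexicographic extension on tuples of bounded length, preserve well-foundedness.
\end{proof}

Suppose that no negative edge lies on a cycle, as in \cite{bjo02,bjr15}. Then $\chi$ is constantly $+$ in Lemma~\ref{lem-stable}, so only positive arithmetical operators are iterated. Their least fixpoints and stages exist in $\PCA$, and the whole proof takes place there. Any further strength must come from cycles with a nonzero even number of negative edges.

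\section{From proofs to rewrite rules}

We now turn proofs in $\D$ into rewrite systems accepted by the closure. We go first to a classical first-order theory, then to an intuitionistic one, and then to $\lambda$-terms.

\subsection{Arithmetic with balanced definitions}

Arithmetical terms $e$ are built from variables, symbols for the primitive recursive functions, and a unary symbol $\ms o$ that has no axiom and stands for an oracle. Formulas are built by $\to$ and $\forall$ from equations and atoms $P(\vec e\,)$. Occurrences of predicates have signs, as for types. A \emph{clause} for $P$ is a sentence
\[ \forall\vec x\,(\varphi_1\to\dots\to\varphi_n\to P(\vec e\,)). \]

\begin{definition}[System of definitions]
A \emph{system} $\Delta$ is a set of predicate symbols, each with finitely many clauses. Its graph has an edge $P\xrightarrow{\delta}Q$ if $Q$ occurs with sign $\delta$ in a premise $\varphi_i$ of a clause for $P$. We require that this graph be balanced and that finitely many predicates be reachable from each one. The system is \emph{strict} if, within the premises of its own clauses, no predicate occurs to the left of an implication.

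The theory $\HA(\Delta)$ has the intuitionistic rules for $\to$ and $\forall$. Its axioms are those of equality, the defining equations of the primitive recursive functions, $0=1\to\varphi$, induction for all formulas, and the clauses. In addition, if $C_1,\dots,C_m$ are the clauses for $P$, it has for each formula $\psi$ the \emph{leastness} axiom
\[ C_1[\psi/P]\to\dots\to C_m[\psi/P]\to\forall\vec y\,(P(\vec y)\to\psi(\vec y)). \]
The theory $\PA(\Delta)$ is obtained by adding Peirce's law.
\end{definition}

Leastness can be used with some arguments $z$ held fixed, by taking the formula $z'=z\to\psi$. In $\PA(\Delta)$, the remaining connectives have their classical definitions, which respect signs. In $\HA(\Delta)$, we read $\varphi\wedge\psi$, $\varphi\vee\psi$ and $\exists x\,\varphi$ as auxiliary predicates of their free variables. Their clauses are the usual introduction rules, and leastness gives the elimination rules. We add such predicates whenever needed. A new predicate that occurs in no old clause and in none of its own premises affects neither balance nor strictness.

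\begin{lemma}\label{lem-cons}
There is a system $\Delta$ with the following property. If $\D$ proves that $\forall x\exists y\,e(x,y)=0$ holds for every function $\ms o$, then $\PA(\Delta)$ proves $\forall x\exists y\,e(x,y)=0$.
\end{lemma}

\begin{proof}
We build $\Delta$ in $\omega$ steps. At each step, take every formula $\varphi(x,z,X,Y)$ of the language built so far, with two further unary predicate letters, $X$ positive and $Y$ negative. Add new predicates $P^+,P^-$ with the clauses
\[ \forall z\forall x\,\bigl(\varphi(x,z,P^\ep(z,\cdot),P^{-\ep}(z,\cdot))\to P^\ep(z,x)\bigr). \]
A closed walk stays within one such pair and changes vertex an even number of times, so the graph is balanced.

Let $M$ be a model of $\PA(\Delta)$, and equip it with all its subsets definable with parameters. We obtain a model of $\ACA$ that contains the graph of $\ms o^M$. It satisfies statement (3) of Theorem~\ref{thm-rev}: replace the set parameters of $\varphi$ by their definitions, code all number parameters by $z$, and use the corresponding pair $P^\pm$. It is therefore a model of $\D$, and $M$ satisfies $\forall x\exists y\,e(x,y)=0$. We conclude by the completeness theorem.
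\end{proof}

\begin{lemma}\label{lem-neg}
If $\PA(\Delta)$ proves $\forall x\exists y\,e(x,y)=0$, then so does $\HA(\Delta')$ for some system $\Delta'$.
\end{lemma}

\begin{proof}
We use Friedman's form of the negative translation \cite{fr78}. Let $w$ be a fresh variable, let $A$ be the atom $\exists y\,e(w,y)=0$, and write ${\sim}\varphi$ for $\varphi\to A$. The translation $\varphi^\circ$ commutes with $\to$ and $\forall$, and
\[ (e_1=e_2)^\circ={\sim}{\sim}(e_1=e_2),\qquad P(\vec e\,)^\circ={\sim}{\sim}P'(w,\vec e\,). \]
Each clause for $P$ gives the clause $\forall w\forall\vec x\,(\varphi_1^\circ\to\dots\to\varphi_n^\circ\to P'(w,\vec e\,))$ for $P'$. The graph is unchanged, except for edges to the predicate of $A$, which has no outgoing edge. So it is balanced.

By induction on $\varphi$, $\HA(\Delta')$ proves ${\sim}{\sim}\varphi^\circ\to\varphi^\circ$ and hence $A\to\varphi^\circ$. Also $(0=1)^\circ$ is equivalent to $A$. This gives the translations of Peirce's law and of the arithmetical axioms. The translated clauses follow from the new ones.

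For leastness, assume the formulas $C_j[\psi/P]^\circ$, and apply leastness for $P'$ to $\psi'(w',\vec y)=(w'=w\to\psi^\circ(\vec y))$. Under the hypothesis $w'=w$, the premises of a clause for $P'$, with $\psi'$ in place of $P'$, are equivalent to the formulas $\varphi_i[\psi/P]^\circ$, because ${\sim}{\sim}\psi^\circ$ is equivalent to $\psi^\circ$. So $\psi'$ satisfies the clauses. We get $P'(w,\vec y)\to\psi^\circ(\vec y)$, and then ${\sim}{\sim}P'(w,\vec y)\to\psi^\circ(\vec y)$.

Thus the translation of the given theorem is provable. Its instance at $x=w$ is equivalent to ${\sim}\forall y\,{\sim}(e(w,y)=0)$. Since $\forall y\,{\sim}(e(w,y)=0)$ follows from the clause for $A$, we obtain $A$, and then $\forall w\,A$.
\end{proof}

The system $\Delta'$ is in general not strict. This is the reason why we need (map).

\subsection{Extraction}

Let $\ms N$ be a base type with constructors $\ms 0$ and $\ms s$, and let $\num n$ be the $n$-th numeral. For $\alpha:\bN\to\bN$, let $R_\alpha$ be $R$ together with the rules $\ms o\,\num n\to\num{\alpha(n)}$.

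\begin{lemma}\label{lem-extr}
Suppose that $\HA(\Delta)$ proves $\forall x\exists y\,e(x,y)=0$. There are a balanced signature, a finite set $R$ of rules and a closed term $t:\ms N\A\ms N$ such that, for all $\alpha$:
\begin{enumerate}
\item $R_\alpha$ is orthogonal and contained in $\CR(\emptyset)$, and in $\CR^0(\emptyset)$ if $\Delta$ is strict;
\item for each $n$, there is $m$ with $t\,\num n\to^*_{\beta R_\alpha}\num m$ and $e(n,m)=0$, where $\ms o$ is read as $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep only the finitely many predicates reachable from those in the proof, and regard each as a base type. Formulas are sent to types by
\[ |e_1=e_2|=\ms N,\quad |P(\vec e\,)|=P,\quad |\varphi\to\psi|=|\varphi|\A|\psi|,\quad |\forall x\,\varphi|=\ms N\A|\varphi|. \]

\emph{The rules.} The constructors are $\ms 0$, $\ms s$ and a symbol of type $|C|$ for each clause $C$. All their arguments are accessible, and no other argument is. The graph of the signature is that of $\Delta$, with edges to $\ms N$ and a positive loop on $\ms N$. It is balanced.

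Besides $\ms o$, we take symbols for the primitive recursive functions needed, with their defining equations as rules. For the finitely many types $V$ needed below, we take a symbol $\ms d_V:V$ without rules, a recursor with values in $V$, and for each $P$ an iterator $\ms{it}=\ms{it}_{P,V}$:
\[
\ms{rec}\,\ms 0\,u\,v\to u,\qquad \ms{rec}\,(\ms s\,x)\,u\,v\to v\,x\,(\ms{rec}\,x\,u\,v),
\]
\[
\ms{it}\,(\ms c_j\,a_1\dots a_p)\,s_1\dots s_m\to s_j\,\map{a_1}^+_{T_1}\dots\map{a_p}^+_{T_p}.
\]
Here $\ms c_1,\dots,\ms c_m$ are the constructors of $P$, $\ms c_j:\vec T\A P$, and $k[\cdot]=\ms{it}\,[\cdot]\,\vec s$. Arities are as displayed and statuses are left-to-right lexicographic. Defined symbols are above the constructors and above the symbols used to define them.

The iterator rules are in $\CR(\emptyset)$ by (arg), (map) and (app). If $\Delta$ is strict, each $\map{a_i}^+_{T_i}$ is either $a_i$ or $\lambda\vec x\,\ms{it}\,(a_i\vec x)\,\vec s$. The first is obtained by (decomp). The second is obtained by (call) and (lam), since $\ms c_j\vec a\rhd a_i\vec x$. The other rules do not need (map). The left-hand sides are linear constructor patterns without overlaps, so $\to_{\beta R_\alpha}$ is confluent \cite{kor93}. We write $\approx$ for the conversion that it generates. A closed arithmetical term is convertible to the numeral of its value.

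\emph{Realizability.} Let $J$ assign to each $P$ a set of pairs $(a,\vec n)$, where $a:P$ is closed. For closed $a:|\varphi|$ and a sentence $\varphi$, define:
\begin{itemize}
\item $a\Vdash_J e_1=e_2$ if the equation is true;
\item $a\Vdash_J P(\vec e\,)$ if $(a,\vec n)\in J(P)$, where $\vec n$ are the values of $\vec e$;
\item $a\Vdash_J\varphi\to\psi$ if $ab\Vdash_J\psi$ for all $b\Vdash_J\varphi$;
\item $a\Vdash_J\forall x\,\varphi(x)$ if $a\,\num n\Vdash_J\varphi(n)$ for all $n$.
\end{itemize}
Let $F_P(J)$ consist of the pairs $(a,\vec n)$ obtained as follows. Take a clause $C_j=\forall\vec x\,(\vec\varphi\to P(\vec e\,))$, numbers $\vec q$, and terms $b_i\Vdash_J\varphi_i(\vec q\,)$. Then take $a\approx\ms c_j\,\num{q_1}\dots\num{q_r}\,\vec b$, and let $\vec n$ be the values of $\vec e(\vec q\,)$. These operators are governed by the graph of $\Delta$. By Lemma~\ref{lem-stable}, we can fix a stable $J$. As $J(P)=F_P(J)$, the relation $\Vdash_J$ is invariant under $\approx$.

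\emph{Soundness.} We associate to each proof of a sentence a realizer that does not depend on $\alpha$. The rules for $\to$ and $\forall$ are interpreted by abstraction and application, as usual, and parameters of axioms are abstracted. A true equation is realized by $\ms 0$, the axiom $e_1=e_2\to\varphi(e_1)\to\varphi(e_2)$ by $\lambda z\lambda a\,a$, and $0=1\to\varphi$ by $\lambda z\,\ms d_{|\varphi|}$. Induction is realized by $\lambda u\lambda v\lambda x\,\ms{rec}\,x\,u\,v$, and a clause by its constructor.

We check that leastness is realized by $\lambda\vec s\,\lambda\vec y\,\lambda a\,\ms{it}\,a\,\vec s$, where $V=|\psi|$. Let $s_j\Vdash_J C_j[\psi/P]$ for all $j$, and put
\[ X=\{(a,\vec n)\mid \ms{it}\,a\,\vec s\Vdash_J\psi(\vec n)\},\qquad J'=J[P:=X]. \]
The relation $\Vdash_{J'}$ is also invariant under $\approx$. We claim:
\begin{itemize}
\item if $P$ is only positive in $\varphi$ and $a\Vdash_{J'}\varphi$, then $\map a^+_{|\varphi|}\Vdash_J\varphi[\psi/P]$;
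\item if $P$ is only negative in $\varphi$ and $a\Vdash_J\varphi[\psi/P]$, then $\map a^-_{|\varphi|}\Vdash_{J'}\varphi$.
\end{itemize}
The proof is by simultaneous induction on $\varphi$. If $P$ is not in $\varphi$, the two relations agree. For $\varphi=P(\vec e\,)$, the claim is the definition of $X$. For an implication, use $\map a^\delta b\approx\map{a\map b^{-\delta}}^\delta$, and for a quantifier use $\map a^\delta\,\num n\approx\map{a\,\num n}^\delta$.

Now let $(a,\vec n)\in F_P(J')$, with witnesses $j,\vec q,\vec b$. Then $\ms{it}\,a\,\vec s$ is convertible to $s_j$ applied to the numerals of $\vec q$ and to the terms $\map{b_i}^+$. By the claim, it realizes $\psi(\vec n)$. So $F_P(J')\subseteq X$, and stability gives $J(P)=\mu_P(J)\subseteq X$, as required.

Finally, the given theorem is $\forall x\,Q(x)$, where the only clause for $Q$ is $\forall x\forall y\,(e(x,y)=0\to Q(x))$. Let $u$ be its realizer and $\ms c$ the constructor of $Q$. Then $u\,\num n\approx\ms c\,\num n\,\num m\,b$ for some $b$ and some $m$ with $e(n,m)=0$. Put $t=\lambda x\,\ms{it}_{Q,\ms N}\,(ux)\,(\lambda x'\lambda y\lambda z\,y)$. We have $t\,\num n\approx\num m$, and confluence gives (2).
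\end{proof}

When $\ms o$ does not occur in $e$, we take $\alpha=0$ and replace the oracle rules by the single rule $\ms o\,x\to\ms 0$. The whole system is then finite.

\section{Comparison with $\Sigma^0_2$-determinacy}

A set $R$ of rules \emph{computes} $F:\bN\to\bN$ if there is a closed term $t$ such that, for all $n$, $\num{F(n)}$ is the only $\to_{\beta R}$-normal form of $t\,\num n$. A function is \emph{provably recursive} in a theory if it is computed by a program that the theory proves total. The \emph{proof-theoretic ordinal} $|\D|$ is the supremum of the order types of the primitive recursive well-orderings that $\D$ proves well-founded. The \emph{height} of a term is its ordinal rank for $>_\Sigma$, and the height of $>_\Sigma$ is the supremum of these ranks.

\begin{theorem}\label{thm-main}
Let $\Sigma$ range over the (finite) balanced signatures, and let $>_\Sigma$ be the computability ordering with (map).
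\begin{enumerate}
\item A function is computed by a finite set of rules contained in some $>_\Sigma$ if and only if it is provably recursive in $\D$. The rules can be chosen orthogonal.
\item For finite $R\subseteq{>_\Sigma}$, the function that gives the maximal length of a $\to_{\beta R}$-reduction from a term is provably recursive in $\D$. Conversely, for each $F$ provably recursive in $\D$, there are such an $R$ and a term $t$ such that every $t\,\num n$ has a reduction of length at least $F(n)$.
\item The supremum of the heights of the orderings $>_\Sigma$ is $|\D|$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For finite $R$, the inclusion $R\subseteq{>_\Sigma}$ is a $\Sigma^0_1$ sentence, so it is provable when true. By Theorem~\ref{thm-wf}, $\D$ then proves that $\to_{\beta R}$ terminates. This relation is finitely branching, so K\"onig's lemma shows in $\D$ that the program building the reduction tree of a term is total. This gives the upper bounds in (1) and (2).

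For (3), consider the tree of finite $>_\Sigma$-descending sequences in which each step comes with a derivation. It is primitive recursive and provably well-founded in $\D$, and so is its Kleene--Brouwer ordering. The order type of the latter is at least the height of $>_\Sigma$.

\emph{Functions.} Let $F$ be provably recursive in $\D$. There are primitive recursive $e$ and $h$ such that $\D$ proves $\forall x\exists y\,e(x,y)=0$, and $e(n,m)=0$ implies $F(n)=h(m)$. Lemmas~\ref{lem-cons}, \ref{lem-neg} and~\ref{lem-extr} give a finite orthogonal system in $\CR(\emptyset)$ and a term $t$. After adding the rules for $h$, the term $\lambda x\,h(tx)$ computes $F$. For (2), apply to the result a function that copies a numeral by primitive recursion.

\emph{Ordinals.} Let $\gamma$ be the type of a primitive recursive well-ordering that $\D$ proves well-founded. A lexicographic product gives another such ordering $\sqsubset$, of type $\omega\cdot(\gamma+1)$. So $\D$ proves that for every function $\alpha$ there is $y$ with $\alpha(y+1)\not\sqsubset\alpha(y)$. The same three lemmas give a balanced $\Sigma$, rules $R$ and a closed term $t_0$ with the following property:
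\begin{quote}
$(*)$\quad For each $\alpha$, we have $R_\alpha\subseteq{>_\Sigma}$, and the unique $\to_{\beta R_\alpha}$-normal form of $t_0$ is a numeral $\num m$ with $\alpha(m+1)\not\sqsubset\alpha(m)$.
\end{quote}
Let $\rho=(\rho_0,\dots,\rho_p)$ be a $\sqsubset$-descending sequence. Call $u$ a \emph{$\rho$-reduct} if it is obtained from $t_0$ by $\beta$, the rules of $R$, and the rules $\ms o\,\num i\to\num{\rho_i}$ for $i\le p$. We prove by induction on $\xi$ that, if $\rho_p$ has $\sqsubset$-rank at least $\omega\cdot\xi$, then every $\rho$-reduct $u$ has height at least $\xi$.

Let $\zeta<\xi$. Since $\omega\cdot\zeta+\omega\le\omega\cdot\xi$, the sequence $\rho$ has descending extensions of every finite length whose last entry has rank at least $\omega\cdot\zeta$.

Whether $u$ is normal for $\to_{\beta R_\alpha}$ does not depend on $\alpha$. If it were normal, it would be the numeral $\num m$ of $(*)$ for all $\alpha$ extending $\rho$. An $\alpha$ that keeps descending up to index $m+1$ would then contradict $(*)$. So $u$ contains a redex. If it is $\ms o\,\num i$ with $i>p$, extend $\rho$ as above to a sequence $\rho'$ defined at $i$. Otherwise let $\rho'=\rho$. Contracting the redex gives a $\rho'$-reduct $u'$ with $u>_\Sigma u'$. By induction hypothesis, $u'$ has height at least $\zeta$. So $u$ has height greater than every $\zeta<\xi$.

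Starting from the element of rank $\omega\cdot\gamma$, we find that $t_0$ has height at least $\gamma$.
\end{proof}

\begin{corollary}
Although $\D$ proves the well-foundedness of $>_\Sigma$ for each balanced $\Sigma$, it does not prove that $>_\Sigma$ is well-founded for all balanced $\Sigma$.
\end{corollary}

\begin{proof}
Enumerate effectively the triples $(\Sigma_n,R_n,t_n)$ with $\Sigma_n$ balanced, $R_n\subseteq{>_{\Sigma_n}}$ finite and $t_n:\ms N\A\ms N$ closed. Normalize $t_n\,\num n$ by a fixed strategy. Let $d(n)=m+1$ if the result is $\num m$, and $d(n)=0$ if it is not a numeral. If $\D$ proved the uniform statement, $d$ would be provably recursive. By Theorem~\ref{thm-main}(1), some triple of index $n$ would compute it, and $d(n)=d(n)+1$.
\end{proof}

\section{Comparison with explicit mathematics}

We finally return to the rules of \cite{b06}, without (map). The upper bounds of Theorem~\ref{thm-main} apply to $>^0_\Sigma$. For a lower bound we cannot use the negative translation, so we start from a constructive theory.

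Feferman's intuitionistic theory $\Tz$ \cite{fe75} speaks of individuals, which form a partial combinatory algebra with pairing and numbers, and of \emph{classifications}, which are particular individuals. We use the axioms as listed in \cite[Section~2]{r16}. Apart from the applicative axioms and full induction on numbers, they assert that the following are classifications.
\begin{itemize}
\item \emph{Comprehension:} $\mathbf c_k(p)=\{x\mid\varphi_k(x,p)\}$, for each elementary formula $\varphi_k$ with parameters $p$. Elementary means that classification variables occur only free and to the right of $\in$.
\item \emph{Join:} $\mathbf j(a,f)=\{(x,y)\mid x\in a,\ y\in fx\}$, if $a$ and all the $fx$ for $x\in a$ are classifications.
\item \emph{Inductive generation:} the accessible part $\mathbf i(a,r)$ of the relation $r$ on $a$, for classifications $a$ and $r$. Its induction principle is available for all formulas.
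\end{itemize}
By the work of J\"ager and Pohlers \cite{j83,jp82}, $\Tz$ and $\DBI$ prove the same $\Pi^0_2$ sentences; see also \cite{r16}.

We interpret $\Tz$ by defining membership twice, from below and from above, in the manner of Aczel's fixpoint model of a universe \cite{a77}. What balance adds is that accessible parts, with their induction principles, can take part in the same fixpoint.

\begin{lemma}\label{lem-t0}
For some strict system $\Delta$, $\HA(\Delta)$ proves that every program which $\Tz$ proves total is total.
\end{lemma}

\begin{proof}
We can impose an equivalence $P(\vec x)\leftrightarrow\theta(\vec x)$ in a strict system, even if $P$ occurs in $\theta$, as long as the graph stays balanced. Indeed, give $P$ the single clause $\forall\vec x\,((0=0\wedge\theta)\to P(\vec x))$. Its premise is an atom for an auxiliary predicate, so it does not contain $P$, and leastness yields $P\to\theta$. We use a separate auxiliary predicate for each occurrence of $\wedge$, $\vee$ and $\exists$. The walk from $P$ through these predicates to an occurrence of $Q$ in $\theta$ then has the sign of that occurrence.

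Individuals are interpreted as numbers with Kleene application, and the applicative constants by the usual indices. The constants $\mathbf c_k$, $\mathbf j$ and $\mathbf i$ are indices of the functions that return the codes $(0,k,p)$, $(1,a,f)$ and $(2,a,r)$. For $\ep=\pm$, we introduce predicates $E^\ep$, $S^\ep$ and $G^\ep$. The predicate $G^\ep$ has the clause
\[ \forall a\,r\,x\,\bigl(E^\ep(a,x)\to\forall y\,(E^{-\ep}(r,(y,x))\to G^\ep(a,r,y))\to G^\ep(a,r,x)\bigr). \]
For $E^\ep$ we impose, by cases on the code:
\begin{align*}
E^\ep((0,k,p),x)&\leftrightarrow S^\ep(\varphi_k,(x,p)),\\
E^\ep((1,a,f),z)&\leftrightarrow\exists x\,y\,b\,\bigl(z=(x,y)\wedge E^\ep(a,x)\wedge\{f\}(x)\simeq b\wedge E^\ep(b,y)\bigr),\\
E^\ep((2,a,r),x)&\leftrightarrow G^\ep(a,r,x).
\end{align*}
The arguments of $S^\ep$ are the codes of an elementary formula and of an assignment $q$. We impose Tarski's conditions on it, with one change. Equality and application have their arithmetical meaning, membership is read as $E^\ep$, and $S^\ep$ commutes with $\wedge$, $\vee$, $\forall$ and $\exists$. For implication,
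\[ S^\ep(\varphi\to\psi,q)\leftrightarrow\bigl(S^{-\ep}(\varphi,q)\to S^\ep(\psi,q)\bigr). \]
In the definition of a predicate with superscript $\ep$, a predicate with superscript $\ep'$ occurs only with sign $\ep\ep'$. So the system is balanced. It is also strict.

Define $\Cl(a)$ as $\forall x\,(E^+(a,x)\leftrightarrow E^-(a,x))$. Let classifications range over $\Cl$, and read $x\in a$ as $E^+(a,x)$. We verify the three principles in $\HA(\Delta)$.
\begin{itemize}
\item By induction on the code of an elementary formula, $S^+$ and $S^-$ agree on all assignments that give values in $\Cl$ to its classification variables. On these, they satisfy the ordinary Tarski conditions. So $(0,k,p)$ is in $\Cl$ and has the required elements, uniformly in $k$. The classification of numbers is interpreted by $\{x\mid x=x\}$.
\item Under the hypotheses of join, the right-hand sides of the second equivalence agree for the two signs, and they describe the required elements.
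\item Let $a,r\in\Cl$. For these fixed arguments, $G^+$ and $G^-$ have equivalent clauses, so each is contained in the other by leastness. Hence $(2,a,r)\in\Cl$. The closure and induction axioms are the clause and the leastness scheme for $G^+$.
\end{itemize}

Now add predicates $\Tr^\pm$ for all formulas of $\Tz$, with the same conditions as $S^\pm$, except that both read membership as $E^+$ and both relativize classification quantifiers to $\Cl$. The earlier predicates do not depend on $\Tr^\pm$, so the system is still balanced and strict. By induction on codes, $\Tr^+$ and $\Tr^-$ coincide. Thus $\Tr^+$ is an ordinary satisfaction predicate for our interpretation. By another induction, it agrees with $S^+$ on elementary formulas whose classification parameters are in $\Cl$.

The verifications above now show in $\HA(\Delta)$ that all axioms of $\Tz$ are true. For the two induction schemes, we apply induction and leastness to the formula $\Tr^+(\varphi,\cdot)$, with the code $\varphi$ as a parameter. By induction on derivations, all theorems of $\Tz$ are true. Since arithmetical statements keep their meaning under the interpretation, the lemma follows.
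\end{proof}

\begin{theorem}\label{thm-strict}
There are a balanced signature and a finite orthogonal system $R\subseteq\CR^0(\emptyset)$ that computes a function eventually dominating every provably recursive function of $\DBI$. The relation $\to_{\beta R}$ terminates, but $\DBI$ does not prove it.
\end{theorem}

\begin{proof}
Let $d(n)$ be one plus the largest value at $n$ of a program that has a totality proof in $\Tz$ of code at most $n$ (and $d(n)=1$ if there is none). This function eventually dominates all provably recursive functions of $\Tz$, hence those of $\DBI$. By Lemma~\ref{lem-t0}, it is provably total in $\HA(\Delta)$ for a strict $\Delta$. By Lemma~\ref{lem-extr}, used as in the proof of Theorem~\ref{thm-main}(1), it is computed by a finite orthogonal $R\subseteq\CR^0(\emptyset)$ on a balanced signature. Termination follows from Theorem~\ref{thm-wf}. A proof of termination in $\DBI$ would make $d$ provably recursive in that theory, which is impossible.
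\end{proof}

\section{Conclusion}

On finite signatures with projections, the recursive computability ordering is well-founded exactly when no cycle of type dependencies has an odd number of negative edges. On balanced signatures, and with iteration on all positive types, its functions and its ordinals are those of $\ACA+\Sigma^0_2$-determinacy. This gives the higher-order fixpoint of the computability closure a characterization of the kind known for the first-order one.

For the closure without (map), we have only proved bounds: it goes beyond $\DBI$ and does not go beyond $\D$. The rule is needed in our lower bound only because the negative translation destroys strict positivity. Whether the rules of \cite{b06} alone reach $\D$ remains open.

\end{document}
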